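# State price densities under trading constraints: a proof by policy improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Schroder–Skiadas characterization of state price densities. The setting has a finite horizon, Brownian information, strictly positive intermediate and terminal consumption, and constraints on portfolio proportions. Sufficiency and necessity follow from the same drift formula. For necessity, wealth is valued at the present value of the consumption it finances, and a single improving deviation yields all the required restrictions. This direction needs neither continuity of the consumption strategy nor the integrability assumption on deflated wealth that is used for sufficiency. The first-order conditions for recursive and homothetic utility follow under the original regularity conditions, their necessity being subject to the existence of a utility gradient.

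## 1. Introduction

We study an agent who finances lifetime consumption by trading in a market with continuous prices, keeping the proportions of wealth invested in risky assets within a given set. A process is a state price density at a consumption plan if it assigns no greater present value to any other feasible plan. The key theorem of Schroder and Skiadas (2003, Theorem 7), henceforth SS, identifies this global property with a pointwise restriction on the dynamics of the process, given some regularity. Their first-order conditions for recursive and homothetic utility are applications of that theorem. This paper gives a simpler proof of it.

The difficult direction is necessity, which SS establish through four lemmas. They first perturb consumption on a shrinking random interval and pass to the limit, to show that wealth is correctly priced. This step requires a continuous consumption strategy. They then identify the drift of the density, derive an integral inequality for portfolio perturbations, and make the inequality pointwise by a measurable selection theorem.

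Our argument starts from a different process. Given a candidate density $\pi$, let $p$ be the present value of remaining consumption per unit of current wealth. Then $p$ prices wealth correctly by definition. Let the agent consume more where $\pi>p$, consume less where $\pi<p$, and switch to a given admissible portfolio wherever it has the higher risk-adjusted return under $p$. Integration by parts expresses the resulting gain exactly, as the integral of two nonnegative terms. If $\pi$ is a state price density, both terms vanish, which is the theorem. No perturbation is differentiated, and no selection theorem is needed. Beyond elementary stochastic calculus, we use only Brownian martingale representation. Two hypotheses of the original necessity statement also drop out.

The utility gradient approach goes back to Cox and Huang (1989), Karatzas et al. (1987), and Duffie and Skiadas (1994). Cvitanić and Karatzas (1992) treat convex constraints by duality. The framework of SS is developed further in Schroder and Skiadas (2005, 2008) and Skiadas (2008). Our sufficiency proof is the usual supermartingale argument, as in SS. From their Lemma A.4 we also take the device of stopping a deviation when wealth reaches a multiple of reference wealth.

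In terms of method, the necessity proof is one step of Howard's (1960) policy improvement, applied to a linear objective. Jacka and Mijatović (2017) develop that algorithm in continuous time, and our expression for the gain is a performance-difference formula of the kind in Kakade and Langford (2002) and Zhao et al. (2023). Two arguments in portfolio theory are especially close. For power utility, Nutz (2012, Section 3.1) switches to controls with a higher drift, using a value process constructed by dynamic programming, together with measurable selection. For utility of terminal wealth, Li and Zheng (2018, Lemma 4 and Theorem 5) construct an adjoint process as a martingale divided by wealth and test a countable dense set of portfolios, after differentiating a family of perturbations. The contribution here is to combine these devices so that one finite deviation settles the consumption and portfolio restrictions together.

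There are two further sections and an appendix. Section 2 describes the market and states the theorem, and Section 3 records its consequences for optimality. The proof of the theorem is in Appendix A.1 and is independent of Section 3.

## 2. State pricing under trading constraints

This section introduces the model of SS and states the main result. Preferences play no role in it.

### 2.1. Stochastic setting

Information on $[0,T]$ is the augmented filtration $\{\mathscr F_t\}$ of a $d$-dimensional standard Brownian motion $B$. We write $E_t$ for expectation given $\mathscr F_t$. Processes are progressively measurable, and relations between them hold $P\otimes dt$-almost everywhere (a.e.). For $q=1,2$, the set $\mathscr L_q$ consists of the processes $x$ with $\int_0^T\|x_t\|^q\,dt<\infty$ a.s. The set $\mathscr S$ consists of those with $E[\operatorname{ess\,sup}_t|x_t|]<\infty$. We let $\mathscr H$ be the Hilbert space of real-valued processes with inner product

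$$(x|y)=E\left[\int_0^T x_ty_t\,dt+x_Ty_T\right],$$

and $\mathscr H_{++}$ the set of its elements that are strictly positive, including at $T$.

An *Itô process* has the form $dX=a\,dt+b'dB$ with drift $a\in\mathscr L_1$ and $b\in\mathscr L_2$. A process is *Itô on* $[0,T)$ if it has this form on $[0,t]$ for every $t<T$.

We use martingale representation in the following form (Revuz and Yor, 1999, Section V.3): for integrable $\xi$, the martingale $E_t\xi$ has a version that is an Itô process with zero drift. We always take this version. If $\xi>0$ a.s., its paths are strictly positive, by optional sampling at the first zero.

### 2.2. Market and feasibility

The short rate $r$ is bounded, and the excess returns of $n$ risky assets follow

$$dR_t=\mu^R_t\,dt+\sigma_t^{R\prime}dB_t,\qquad \mu^R\in\mathscr L_1,\quad\sigma^R\in\mathscr L_2.$$

A *strategy* $(\psi,\rho)$ consists of a consumption-to-wealth ratio $\rho\ge0$ in $\mathscr L_1$ and an $\mathbb R^n$-valued *trading strategy* $\psi$, which must satisfy

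$$\int_0^t\left(|\psi_s'\mu^R_s|+\|\sigma^R_s\psi_s\|^2\right)ds<\infty\quad\text{a.s. for all }t<T.$$

In particular, every constant vector is a trading strategy. Wealth is the strictly positive solution on $[0,T)$ of

$$\frac{dW_t}{W_t}=(r_t-\rho_t)\,dt+\psi_t'\,dR_t,\qquad W_0=w_0>0.\tag{1}$$

The strategy *finances* $c$ if $c=\rho W$ on $[0,T)$ and $c_T=W_T=\lim_{t\uparrow T}W_t$.

Consumption plans form a convex cone $\mathscr C\subseteq\mathscr H_{++}$. It contains the positive constants, and every element of $\mathscr H_{++}$ dominated by one of its members. Thus, for a process $\tilde c$ and a constant $m>0$,

$$c\in\mathscr C\ \text{ and }\ 0<\tilde c\le mc\quad\Longrightarrow\quad\tilde c\in\mathscr C.\tag{2}$$

Given a nonempty closed convex set $K\subseteq\mathbb R^n$, a strategy is *feasible* if $\psi$ is valued in $K$ and the strategy finances a plan in $\mathscr C$. That plan is then also called feasible.

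### 2.3. Characterization of state price densities

Fix a feasible strategy $(\psi,\rho)$, with wealth $W$, that finances $c$. The set of *state price densities at* $c$ is

$$\Pi(c)=\{\pi\in\mathscr H:\ (\pi|\tilde c-c)\le0\text{ for every feasible }\tilde c\}.$$

With $\delta_K(\varepsilon)=\sup_{k\in K}k'\varepsilon$, the following is Condition 4 of SS.

**Condition 1.** For some $\eta\in\mathscr L_2$, and with $\varepsilon=\mu^R-\sigma^{R\prime}\eta$, the process $\pi\in\mathscr H_{++}$ satisfies

$$\frac{d\pi_t}{\pi_t}=-(r_t+\delta_K(\varepsilon_t))\,dt-\eta_t'\,dB_t,\qquad\psi_t'\varepsilon_t=\delta_K(\varepsilon_t).$$

Here $\varepsilon$ is the vector of risk-adjusted excess returns, and $\psi$ earns the highest such return available in $K$. We say that the condition holds *on* $[0,T)$ if $\pi$ has a version, continuous and strictly positive on $[0,T]$, that satisfies it on $[0,t]$ for every $t<T$.

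The main result follows, with its proof in the appendix.

**Theorem 2.** *Let the feasible strategy $(\psi,\rho)$ have wealth $W$ and finance $c$, and let $\pi\in\mathscr H_{++}$.*

(a) (*Sufficiency*) *If Condition 1 holds and $\pi W\in\mathscr S$, then $\pi\in\Pi(c)$.*

(b) (*Necessity*) *If $\pi\in\Pi(c)$, then Condition 1 holds on $[0,T)$ and*

$$\pi_tW_t=E_t\left[\int_t^T\pi_sc_s\,ds+\pi_Tc_T\right].\tag{3}$$

*If, in addition, $\pi$ is an Itô process, then Condition 1 holds as stated.*

**Remark 3.** Theorem 7 of SS assumes throughout that $\pi$ is an Itô process and $\pi W\in\mathscr S$, and for necessity that $\rho$ is continuous. It is therefore contained in Theorem 2. Our proof uses neither convexity nor closedness of $K$. It also applies to a random set $K(\omega,t)$ whenever some sequence of $K$-valued trading strategies is pointwise dense in it.

## 3. Optimality and recursive utility

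This section passes from Theorem 2 to the first-order conditions, along the same route as SS. A feasible strategy is *optimal* if its plan maximizes a given function $U_0:\mathscr C\to\mathbb R$ over feasible plans.

### 3.1. First-order conditions

A process $\pi\in\mathscr H$ is a *supergradient density* at $c$ if $U_0(c+x)\le U_0(c)+(\pi|x)$ whenever $c+x\in\mathscr C$. It is a *gradient density* at $c$ if, for every such $x$, the right derivative of $\alpha\mapsto U_0(c+\alpha x)$ at zero is $(\pi|x)$.

**Corollary 4.** (a) *If a supergradient density $\pi$ at $c$ satisfies Condition 1 and $\pi W\in\mathscr S$, then $(\psi,\rho)$ is optimal.*

(b) *If $(\psi,\rho)$ is optimal and $\pi\in\mathscr H_{++}$ is a gradient density at $c$, then the conclusions of Theorem 2(b) hold.*

**Proof.** Part (a) is immediate from Theorem 2(a). For (b), a convex combination of two feasible plans is financed by the corresponding wealth-weighted average of their strategies. It is therefore feasible, since $K$ and $\mathscr C$ are convex. Differentiating $U_0$ along the segment from $c$ to any feasible $\tilde c$ gives $(\pi|\tilde c-c)\le0$. □

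### 3.2. Generalized recursive utility

Following Lazrak and Quenez (2003) and SS, fix a set $\mathscr U$ of processes. Suppose that, for each plan $c$, the utility $U_0(c)$ is the initial value of $U$ in the unique solution $(U,\Sigma)\in\mathscr U\times\mathscr L_2$ of

$$dU_t=-F(t,c_t,U_t,\Sigma_t)\,dt+\Sigma_t'\,dB_t,\qquad U_T=F(T,c_T).\tag{4}$$

The progressively measurable aggregator $F$ is concave in $(c,U,\Sigma)$, and its derivative $F_c(t,\cdot,U,\Sigma)$ maps $(0,\infty)$ onto itself.

Along the reference plan, let $\lambda=F_c$, and let $(F_U,F_\Sigma)\in\mathscr L_1\times\mathscr L_2$ be a supergradient of $F$ in $(U,\Sigma)$. Define $\mathscr E$ by $d\mathscr E/\mathscr E=F_U\,dt+F_\Sigma'\,dB$ and $\mathscr E_0=1$. The regularity assumption of SS is

$$\pi=\mathscr E\lambda\in\mathscr H,\qquad\mathscr EV\in\mathscr S\ \text{ for all }V\in\mathscr U.\tag{5}$$

Their first-order conditions consist of (1), (4), $\lambda=F_c$, and

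$$\begin{gathered}\frac{d\lambda}{\lambda}=-\left(r+\delta_K(\varepsilon)+F_U+\sigma^{\lambda\prime}F_\Sigma\right)dt+\sigma^{\lambda\prime}dB,\\ \varepsilon=\mu^R+\sigma^{R\prime}(F_\Sigma+\sigma^\lambda),\qquad\psi'\varepsilon=\delta_K(\varepsilon).\end{gathered}\tag{6}$$

**Proposition 5.** *Assume (5).*

(a) *If $\lambda$ is an Itô process satisfying (6) and $\pi W\in\mathscr S$, then $(\psi,\rho)$ is optimal.*

(b) *If $(\psi,\rho)$ is optimal and $\pi$ is a gradient density at $c$, then a continuous version of $\lambda$ satisfies (6) on $[0,T)$. If $\lambda$ is an Itô process, it satisfies (6) on $[0,T]$.*

### 3.3. Homothetic recursive utility

Suppose further that utility processes are strictly positive, $F(t,c,U,\Sigma)=UG(t,c/U,\Sigma/U)$, and $F(T,c)=c$. Let $G^*(t,\lambda,\sigma)=\max_{x>0}(G(t,x,\sigma)-\lambda x)$. With $\sigma^U=\sigma^\lambda+\sigma^R\psi$, the conditions become

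$$\begin{gathered}\frac{d\lambda}{\lambda}=-\left(r+G^*(t,\lambda,\sigma^U)+\psi'(\mu^R+\sigma^{R\prime}\sigma^\lambda)\right)dt+\sigma^{\lambda\prime}dB,\qquad\lambda_T=1,\\ \lambda=G_c(t,\rho/\lambda,\sigma^U),\qquad\varepsilon=\mu^R+\sigma^{R\prime}(G_\sigma+\sigma^\lambda),\qquad\psi'\varepsilon=\delta_K(\varepsilon),\end{gathered}\tag{7}$$

where $G_\sigma$ is a supergradient of $G(t,\rho/\lambda,\cdot)$ at $\sigma^U$.

**Proposition 6.** (a) *Suppose a strictly positive Itô process $\lambda$ satisfies (7), $\lambda W\in\mathscr U$, and (5) holds with*

$$F_U=G^*(t,\lambda,\sigma^U)-G_\sigma'\sigma^U,\qquad F_\Sigma=G_\sigma.\tag{8}$$

*Then $U=\lambda W$ and $(\psi,\rho)$ is optimal.*

(b) *Under the hypotheses of Proposition 5(b), $U=\lambda W$, and (7) holds on the same interval as (6).*

**Remark 7.** These propositions correspond to Theorems 15 and 23 of SS. In the necessity parts we assume that $\pi$ is a gradient density, whereas SS infer this from differentiability of $F$. Some additional assumption is needed when $\mathscr U$ is arbitrary, as the following example shows.

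Let $d=n=r=w_0=1$ and $K=\{0\}$, and let $\mathscr C$ consist of the bounded positive plans. Take $F=\sqrt c-\Sigma^2/2$ and $F(T,c)=\sqrt c$. Let $L\ge0$ be a continuous local martingale with $L_0=1$ and $L_T=0$. With $A_t=\int_0^t\sqrt{c_s}\,ds$, Itô's lemma shows that

$$U_t(c)=-A_t-\log\left(E_t\big[e^{-A_T-\sqrt{c_T}}\big]+b(c)L_t\right)$$

solves (4), where $b(c)=0$ for the constant plan $1$ and $b(c)=1$ for every other plan. Let $\mathscr U$ be the set of these processes. Uniqueness in $\mathscr U$ holds because a solution determines its plan, and $\mathscr U\subseteq\mathscr S$ because $P(\sup L\ge x)\le1/x$. The plan $1$ is feasible and is the only plan with positive utility, so it is optimal. Yet $\mathscr E=1$ and $\lambda=1/2$ there, which violates (6).

## Appendix A. Proofs

### A.1. Proof of Theorem 2

We first record a standard localization fact.

**Lemma A.1.** *Let $X$ be continuous on $[0,T]$ and Itô on $[0,T)$, with drift $a$.*

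(a) *If $X\ge0$ and $a\le0$, then $EX_T\le X_0$.*

(b) *If $a\ge0$ and $|X_t|\le E_t\xi$ for some integrable $\xi$, then $EX_T=X_0+E\int_0^Ta_t\,dt$.*

**Proof.** Take stopping times $\theta_j<T$, increasing to $T$, up to each of which both integrals in the decomposition of $X$ are bounded. Then $EX_{\theta_j}=X_0+E\int_0^{\theta_j}a_t\,dt$. Fatou's lemma gives (a). In (b), the bound $|X_{\theta_j}|\le E[\xi|\mathscr F_{\theta_j}]$ gives uniform integrability on the left, and monotone convergence applies on the right. □

**1. The drift formula.** Let $p$ be strictly positive and continuous on $[0,T]$, and Itô on $[0,T)$, with $p_T=\pi_T$. Define $\delta$, $\eta$ and $\varepsilon$ by

$$\frac{dp}{p}=-(r+\delta)\,dt-\eta'dB,\qquad\varepsilon=\mu^R-\sigma^{R\prime}\eta.$$

For a feasible strategy $(\tilde\psi,\tilde\rho)$, with wealth $\tilde W$ and plan $\tilde c$, set

$$\tilde X_t=p_t\tilde W_t+\int_0^t\pi_s\tilde c_s\,ds.$$

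Then $\tilde X\ge0$, $\tilde X_0=p_0w_0$, and $E\tilde X_T=(\pi|\tilde c)$. By (1) and integration by parts, the drift of $\tilde X$ is

$$\tilde W\left[p\,(\tilde\psi'\varepsilon-\delta)+(\pi-p)\,\tilde\rho\right].\tag{A.1}$$

We write $X$ for this process under the reference strategy $(\psi,\rho)$.

**2. Sufficiency.** Take $p=\pi$, so that $\delta=\delta_K(\varepsilon)=\psi'\varepsilon$. The drift (A.1) is nonpositive, and Lemma A.1(a) gives $(\pi|\tilde c)\le\pi_0w_0$. The process $X$ has zero drift and is bounded by the integrable variable $\sup_t\pi_tW_t+\int_0^T\pi_tc_t\,dt$. Lemma A.1(b) gives $(\pi|c)=\pi_0w_0$. Hence $\pi\in\Pi(c)$.

**3. Necessity.** Suppose $\pi\in\Pi(c)$. This time take

$$p_t=\frac1{W_t}\left(M_t-\int_0^t\pi_sc_s\,ds\right),\qquad M_t=E_t\left[\int_0^T\pi_sc_s\,ds+\pi_Tc_T\right].$$

By martingale representation, $p$ is continuous on $[0,T]$ and Itô on $[0,T)$. Also $p_tW_t\ge E_t[\pi_Tc_T]>0$ and $p_T=\pi_T$, so Step 1 applies. By construction, $X=M$. Therefore $p_0w_0=(\pi|c)$, and the drift of $X$ vanishes:

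$$p\,(\psi'\varepsilon-\delta)+(\pi-p)\,\rho=0.\tag{A.2}$$

Subtracting (A.2) inside the bracket of (A.1), the drift of any $\tilde X$ becomes

$$\tilde W\left[p\,(\tilde\psi-\psi)'\varepsilon+(\pi-p)(\tilde\rho-\rho)\right].\tag{A.3}$$

Fix $k\in K$. Both terms are made nonnegative by the strategy

$$\hat\psi=\begin{cases}k&\text{if }k'\varepsilon>\psi'\varepsilon,\\ \psi&\text{otherwise,}\end{cases}\qquad\hat\rho=\rho\left(1+\tfrac12\operatorname{sign}(\pi-p)\right).$$

Let $\hat W$ be its wealth on $[0,T)$, and for integers $m\ge2$ put

$$\tau_m=\inf\{t<T:\hat W_t\ge mW_t\}\wedge(T-T/m).$$

Since $\hat W/W$ is continuous on $[0,T)$, these stopping times increase to $T$.

Let $(\tilde\psi,\tilde\rho)$ equal $(\hat\psi,\hat\rho)$ up to $\tau_m$ and $(\psi,\rho)$ afterwards. The ratio $\tilde W/W$ lies in $(0,m]$ and is constant after $\tau_m$. Hence $\tilde W_T$ exists and $0<\tilde c\le2mc$, so the strategy is feasible by (2). The same bounds give $0\le\tilde X\le2mM$. Lemma A.1(b) and (A.3) now yield

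$$0\ \ge\ (\pi|\tilde c-c)=E\tilde X_T-\tilde X_0=E\int_0^{\tau_m}\hat W\left[p\,\big((k-\psi)'\varepsilon\big)^++\tfrac12\,\rho\,|\pi-p|\right]dt.$$

The processes $\hat W$, $p$ and $\rho=c/W$ are strictly positive, and $m$ is arbitrary. It follows that

$$\pi=p\qquad\text{and}\qquad k'\varepsilon\le\psi'\varepsilon\qquad\text{a.e.}$$

The first equality is (3), and by (A.2) it gives $\delta=\psi'\varepsilon$. Letting $k$ range over a countable dense subset of $K$, and recalling that $\psi\in K$, we obtain $\psi'\varepsilon=\delta_K(\varepsilon)$ a.e. Thus the version $p$ of $\pi$ satisfies Condition 1 on $[0,T)$.

Finally, suppose $\pi$ is an Itô process. Being continuous, it is indistinguishable from $p$, so each of its paths is bounded away from zero on $[0,T]$. Its Itô coefficients are $-\pi(r+\delta)\in\mathscr L_1$ and $-\pi\eta\in\mathscr L_2$. Hence $\delta\in\mathscr L_1$ and $\eta\in\mathscr L_2$, and Condition 1 holds as stated. □

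### A.2. Proof of Proposition 5

Integration by parts shows that (6) is Condition 1 for $\pi=\mathscr E\lambda$, with $\eta=-(F_\Sigma+\sigma^\lambda)$. By Corollary 4, it remains to show that $\pi$ is a supergradient density.

By the Hahn–Banach theorem, $(F_U,F_\Sigma)$ extends to a supergradient of $F$ in $(c,U,\Sigma)$, whose first component must be $F_c=\lambda$. Let $(\tilde U,\tilde\Sigma)$ solve (4) for $c+x\in\mathscr C$, with aggregator value $\tilde F$. The process $Y=\mathscr E(\tilde U-U)+\int_0^\cdot\pi x\,dt$ has drift

$$\mathscr E\left[\lambda x+F_U(\tilde U-U)+F_\Sigma'(\tilde\Sigma-\Sigma)-(\tilde F-F)\right]\ge0,$$

and lies in $\mathscr S$ by (5). Lemma A.1(b) and the inequality $\tilde U_T-U_T\le\lambda_Tx_T$ give $\tilde U_0-U_0\le EY_T\le(\pi|x)$. □

### A.3. Proof of Proposition 6

Multiplying the supergradient inequality for $G$ by the utility argument shows that (8) defines a supergradient of $F$. Conversely, any supergradient of the homogeneous function $F$ satisfies Euler's identity

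$$F=\lambda c+F_UU+F_\Sigma'\Sigma,\tag{A.4}$$

and so has the form (8), with $\sigma^U=\Sigma/U$. Given (8) and $\sigma^U=\sigma^\lambda+\sigma^R\psi$, we have

$$\psi'\varepsilon+F_U+\sigma^{\lambda\prime}F_\Sigma=G^*+\psi'(\mu^R+\sigma^{R\prime}\sigma^\lambda),\tag{A.5}$$

so the drifts in (6) and (7) agree.

(a) By (1) and (7), the process $\lambda W$ has terminal value $c_T$, proportional volatility $\sigma^U$, and proportional drift $-(G^*+\rho)=-G(t,\rho/\lambda,\sigma^U)$. It therefore solves (4), and equals $U$ by uniqueness. Then $\lambda=F_c$ and $\pi W=\mathscr EU\in\mathscr S$, so Proposition 5(a) applies.

(b) By (A.4), the process $\mathscr EU+\int_0^\cdot\pi c\,dt$ has zero drift. It lies in $\mathscr S$ and is therefore a martingale. Since $\mathscr E_TU_T=\pi_Tc_T$, comparison with (3) gives $\mathscr EU=\pi W$, that is, $U=\lambda W$. Hence $c/U=\rho/\lambda$ and $\Sigma/U=\sigma^\lambda+\sigma^R\psi$, and (A.5) turns (6) into (7). □
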